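# The Exact Hellinger Gap for Comparing Density Estimation Procedures under a Kullback–Leibler Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lian (2007) compares density estimates by their likelihood on held-out data, assuming that Kullback–Leibler loss is at most $M$ times squared Hellinger loss. We keep this assumption, with $M>1$, and let the evaluation size times the competitors' squared loss diverge. If the best estimate leads by a factor $\gamma>M$ in squared Hellinger loss, the worst-case limiting error probability of held-out likelihood is exactly $1-\exp\{-(M-1)/(\gamma-1)\}$. In particular, Lian's Theorem 1 is false as stated. For arbitrary rules and arbitrary estimates, we give a variational formula for the threshold $\Gamma(M)$ above which consistent selection is possible and below which it is impossible. We show that $\Gamma(M)=M$ if and only if $M\le(5+4\sqrt2)/7$, and we find the asymptotics of $\Gamma(M)$ for large $M$.

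*Keywords:* Density estimation; Cross validation; Kullback–Leibler divergence; Hellinger distance; Lower bound

## 1. Introduction

Cross validation fits several procedures on one part of a sample and ranks them on the other. Whether it finds the best procedure depends on how the data are divided and on how far the best procedure is ahead. The first question has received most of the attention. Shao (1993) found that the evaluation part has to dominate in linear regression. Yang (2007) showed that it need not dominate when one procedure is nonparametric. In Yang's regression setting the second question has a simple answer: any fixed ratio of losses above one is enough.

Lian (2007) studied density estimation, ranking the estimates by held-out likelihood and judging them by Hellinger distance $d_H$. The two criteria are linked by the assumption $d_K\le Md_H^2$, where $d_K$ is Kullback–Leibler divergence. Lian's Theorem 1 asserts consistency when the squared Hellinger losses differ by a factor larger than $M$, under a weak variance condition. It is natural to ask whether the likelihood really achieves this factor, and whether another rule could achieve a smaller one.

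The closest later work concerns robust testing without any assumption on $d_K$. A test of Baraud (2011) identifies the closer of two densities when the factor exceeds $3+2\sqrt2$; see also Suresh (2021). Modak, Balakrishnan and Suresh (2025) proved that every test needs a factor of at least $2+\sqrt2$, adapting a construction of Bousquet, Kane and Moran (2019) for total variation. Their example has infinite Kullback–Leibler loss, so it gives no lower bound under Lian's assumption. The sensitivity of likelihood cross validation to tails has long been known (Hall, 1987), and Kaji (2026) characterizes when $d_H^2$ dominates $d_K$ and its higher moments. We know of no earlier lower bound on the factor, or exact error probability, under $d_K\le Md_H^2$.

This paper supplies both. Section 2 gives the exact worst-case error of held-out likelihood, which is positive at every finite factor. It also shows that clipping the likelihood ratio restores consistency for every factor above $M$. Section 3 determines the best factor over all rules. Lian's constant turns out to be optimal precisely when $M\le(5+4\sqrt2)/7\approx1.522$. These are worst-case results over procedures, and the procedures in our examples are built for the purpose.

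## 2. Inconsistency result

Let $X_1,\dots,X_n$ be i.i.d. with density $p_0$. The first $n_1$ observations produce estimates $p_1,\dots,p_m$, and the remaining $N=n_2$ are used for evaluation. Probabilities are conditional on the estimation data unless stated otherwise, and the estimates and $m$ may depend on $n$. Write
$$d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad d_K(p,q)=\int p\log\frac pq,\qquad v_i=d_H(p_0,p_i).$$
The convex function $\psi(x)=x-1-\log x\ge0$ measures the difference between the two losses:
$$d_K(p,q)-d_H^2(p,q)=2\int_{p>0}p\,\psi\big(\sqrt{q/p}\big).\tag{1}$$
Throughout, $M>1$ is fixed. We say that *$p_1$ leads by $\gamma$* if
$$d_K(p_0,p_1)\le Mv_1^2\qquad\text{and}\qquad v^2:=\min_{i>1}v_i^2\ge\gamma v_1^2.$$
Let $\mathrm{err}_n$ be the probability that some $p_i$ with $i>1$ has held-out likelihood at least as large as that of $p_1$.

**Theorem 1.** *Let $\gamma>M$ and $\mu=(M-1)/(\gamma-1)$.*

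*(a) If $p_1$ leads by $\gamma$, $Nv^2\to\infty$ and $\log m=o(Nv^2)$, then $\limsup \mathrm{err}_n\le1-e^{-\mu}$.*

*(b) Let $\delta=\delta_n\to0$ with $N\delta\to\infty$, and let $p_0$ be uniform on $[0,1]$. There are nonrandom densities $p_1,p_2$ on $[0,2]$ such that, for large $n$, $p_1$ leads by $\gamma$ and $d_K(p_0,p_2)\le Mv_2^2$. They satisfy $v_1^2\sim\delta$, $v_2^2\sim\gamma\delta$ and*
$$V:=\int p_0\log^2(p_0/p_1)=O(N\delta^2),\qquad \mathrm{err}_n\to1-e^{-\mu}.$$

**Remark 1.** Part (b) contradicts Theorem 1 of Lian (2007), as stated in the arXiv version. Take $n_1=n_2=N$ and $\delta=N^{-4/5}$. Conditions (1) and (2) there clearly hold. Condition (3) asks for $c<1$ and $t_N$ with $Nt_N\to\infty$ and $Mv_1^2+Vt_N<cv_2^2$. It holds with $t_N=1/(N\sqrt\delta)$ and any $c\in(M/\gamma,1)$.

The faulty step is the use of Chebyshev's inequality, which yields $1/(NVt_N^2)$ rather than $1/(Nt_N)$. The corrected argument requires $V=o(Nv^4)$, and part (b) shows that $o$ cannot be replaced by $O$. Lian's Corollary 1, in which the ratio of losses diverges, is unaffected. By part (a), it does not even need its assumption on $V$.

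The upper bound uses the following inequality.

**Lemma 1.** *If $S$ is compound Poisson with nonnegative jumps and $\mathbb ES\le\mu<1$, then $P(S\ge1)\le1-e^{-\mu}$.*

We claim no novelty for this inequality. It is a Poisson form of a problem studied by Samuels (1966), and for $\mu\le1/2$ it follows from Łuczak, Mieczkowska and Šileikis (2017). As we recall it, the full range follows from the proof of Gaffke's conjecture by Vlassis and Thomas (2026), to whom the idea of inserting one element into a chain is due. We give a complete proof in continuous time, so nothing depends on that recollection.

*Proof.* Cap the jumps at 1 and round them up to the grid $Y=\{1/R,2/R,\dots,1\}$, discarding zero jumps. This does not decrease $P(S\ge1)$, and it increases the mean by at most $O(1/R)$. It therefore suffices to show $P(S_\tau<1)\ge e^{-\tau}$ for $0<\tau<1$, where the process $S_t$ makes jumps $y\in Y$ at rates $\nu_y$ with $\sum y\nu_y=1$.

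For a finite list $A$ of positive numbers, let $W_A$ be a sum of independent exponential variables with these means. Its density $f_A$ is positive, smooth and log-concave on $(0,\infty)$. Put $W_\emptyset=0$ and $f_\emptyset=0$. If $A+x$ is the list with $x$ appended, then for $t>0$,
$$f_A=f_{A+x}+xf_{A+x}',\qquad P(W_A\le t<W_{A+x})=xf_{A+x}(t).\tag{2}$$

For $\mathbf x\in Y^R$, let $A_j=(x_1,\dots,x_j)$ and $s_j=x_1+\dots+x_j$. Define
$$\phi(t,s)=P(s+S_{\tau-t}<1),\qquad \pi_j=x_{j+1}f_{A_{j+1}}(t),\qquad G(t,\mathbf x)=\sum_{j=0}^{R-1}\pi_j\,\phi(t,s_j).$$
We show that $g(t)=\min_{\mathbf x}G(t,\mathbf x)$ is nonincreasing.

Fix $y\in Y$, and set $a_j=f_{A_j}(t)$ and $b_j=f_{A_j+y}(t)$. By (2),
$$\rho_j:=a_j/b_j=1+yb_j'/b_j,\qquad \rho_0=0.$$
Also $b_j/b_{j+1}=1+x_{j+1}b_{j+1}'/b_{j+1}$, which is nonincreasing in $t$ by log-concavity. Hence $b_j'/b_j\le b_{j+1}'/b_{j+1}$, and so $c_j:=\rho_{j+1}-\rho_j\ge0$.

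For $0\le J<R$, form $\mathbf x^J$ by inserting $y$ after the first $J$ entries of $\mathbf x$ and dropping the last entry. Write $\phi_j=\phi(t,s_j)$ and $\phi_j^+=\phi(t,s_j+y)$. Since $\phi_{R-1}^+=0$,
$$G(t,\mathbf x^J)=\sum_{j<J}\pi_j\phi_j+yb_J\phi_J+\sum_{j=J}^{R-1}x_{j+1}b_{j+1}\phi_j^+.$$
Consider $\sum_Jc_J\{G(t,\mathbf x^J)-G(t,\mathbf x)\}$. The coefficient of $\phi_j^+$ is $\rho_{j+1}x_{j+1}b_{j+1}=\pi_j$. By (2), we have $yb_j-x_{j+1}a_{j+1}=(y-x_{j+1})b_{j+1}$ and $\pi_j'=a_j-a_{j+1}$. So the coefficient of $\phi_j$ is
$$c_jyb_j-\rho_{j+1}\pi_j=(y-x_{j+1})a_{j+1}-ya_j=-\pi_j-y\pi_j'.$$
Consequently,
$$\sum_Jc_J\{G(t,\mathbf x^J)-G(t,\mathbf x)\}=\sum_j\pi_j(\phi_j^+-\phi_j)-y\sum_j\pi_j'\phi_j.$$
Multiply by $\nu_y$ and sum over $y$. Because $\partial_t\phi_j=-\sum_y\nu_y(\phi_j^+-\phi_j)$, the right side becomes $-\partial_tG(t,\mathbf x)$. At a minimizing $\mathbf x$ the left side is nonnegative. Thus $g$, a minimum of finitely many smooth functions, is nonincreasing.

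Now $g(0+)=P(S_\tau<1)$. At the other end, $G(\tau,\mathbf x)=P(W>\tau)$, where $W=W_{A_r}$ and $r$ is the first index with $s_r\ge1$. The function $\Lambda(t)=\log P(W>t)$ is concave, with $\Lambda(0)=0$ and $\mathbb E\Lambda(W)=-1$. Jensen's inequality gives $\Lambda(s_r)\ge-1$. Concavity then gives $\Lambda(\tau)\ge-\tau/s_r\ge-\tau$. □

*Proof of Theorem 1.* (a) Fix a small $\epsilon>0$. All sums below run over the evaluation data. As in Wong and Shen (1995),
$$\mathbb E\prod\sqrt{p_i/p_0}=(1-v_i^2/2)^N\le e^{-Nv^2/2}\qquad(i>1).$$
By Markov's inequality, outside an event of probability at most $me^{-\epsilon Nv^2/2}$,
$$\sum\log(p_0/p_i)>(1-\epsilon)Nv^2\quad\text{for all }i>1.$$

Put $r=\sqrt{p_1/p_0}$ and $Z=2\psi(r)\ge0$, so that $\log(p_0/p_1)=2(1-r)+Z$. The variable $2(1-r)$ has mean $v_1^2$ and variance at most $4v_1^2$. Hence $\sum2(1-r)\le Nv_1^2+\epsilon Nv^2$ with probability tending to one. On these two events, an error implies
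$$\sum Z\ge T:=(1-2\epsilon-1/\gamma)Nv^2.$$

By (1), $\mathbb EZ\le(M-1)v^2/\gamma$. Replace the $N$ summands by an independent Poisson number of them, with mean $(1+\epsilon)N$. This number is at least $N$ with probability tending to one. Lemma 1 gives
$$\limsup \mathrm{err}_n\le1-\exp\Big\{-\frac{(1+\epsilon)(M-1)}{\gamma-1-2\epsilon\gamma}\Big\}.$$
Let $\epsilon\to0$.

(b) Fix $\gamma'>\gamma$ and $\mu'>0$ with $\mu'(\gamma'-1)<M-1$. Put $\eta=\mu'/N$ and $L=(\gamma'-1)N\delta+1$. On $[0,1]$ define
$$p_2=e^{-\gamma'\delta},\qquad p_1=\exp\{-\delta-L\,1_{[0,\eta]}\},$$
and spread the remaining mass of each density over $(1,2]$. Since $\eta=o(\delta)$,
$$v_1^2\sim\delta,\qquad v_2^2\sim\gamma'\delta=d_K(p_0,p_2),\qquad d_K(p_0,p_1)=\delta+\eta L\sim\{1+\mu'(\gamma'-1)\}\delta.$$
The required inequalities therefore hold for large $n$, and $V=O(\delta^2+\eta L^2)=O(N\delta^2)$.

The likelihood prefers $p_2$ exactly when some evaluation point falls in $[0,\eta]$. This has probability tending to $1-e^{-\mu'}$. Finally, let $\gamma'\downarrow\gamma$ and $\mu'\to\mu$ sufficiently slowly with $n$. □

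Lian also asked how majority voting compares with multiplying likelihoods. Theorem 1 answers this when the estimates are held fixed and the evaluation data are divided into blocks.

**Corollary 1.** *Let $m=2$, and suppose $p_1$ leads by $\gamma>M$. Use $k\to\infty$ disjoint evaluation blocks of size $N$, with $Nv^2\to\infty$. The product of the block likelihoods has worst-case limiting error $1-e^{-\mu}$. Majority voting is consistent if*
$$\gamma>1+\frac{M-1}{\log2}.$$
*Under the opposite strict inequality, voting can select $p_2$ with probability tending to one.*

*Proof.* The product is the likelihood on $kN$ points, so Theorem 1 applies to it, with part (b) used at a rate $\delta$ satisfying $N\delta\to\infty$. The votes are i.i.d., and their worst-case limiting error $1-e^{-\mu}$ is below $1/2$ exactly when $\mu<\log2$. Apply the law of large numbers. □

The factor $M$ itself can be recovered with the clipped likelihood ratio of Huber (1965).

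**Proposition 1.** *Let $m=2$, and suppose $p_1$ leads by $\gamma>M$. Choose $T\ge2$ with $12e^{1-T}<1-M/\gamma$. Let $g$ be $\log(p_1/p_2)$ clipped to $[-T,T]$, with $g=0$ where both densities vanish. Then $P(\sum g\le0)\le e^{-cNv_2^2}$, where $c>0$ depends only on $M,\gamma,T$.*

*Proof.* Where $p_0>0$,
$$p_0g\ge2p_0-2\sqrt{p_0p_2}-p_0\log(p_0/p_1)-e^{1-T}p_1\,1\{p_1>e^Tp_2\}.$$
If $p_1\le e^Tp_2$, this follows from $g\ge\log(p_1/p_2)$ and $\psi\ge0$. Otherwise $g=T$, and it follows from $\min_{x>0}x\{T-2+\log(x/p_1)\}=-e^{1-T}p_1$.

On $\{p_1>e^Tp_2\}$ we have $p_1\le3(\sqrt{p_1}-\sqrt{p_2})^2$. Also $d_H^2(p_1,p_2)\le4v_2^2$. Integrating,
$$\mathbb Eg\ge(1-M/\gamma-12e^{1-T})v_2^2.$$
Moreover, $\sqrt{p_0}\,|g|\le T|\sqrt{p_0}-\sqrt{p_1}|+C_T|\sqrt{p_1}-\sqrt{p_2}|$, so $\mathbb Eg^2\le C_T'v_2^2$. Bernstein's inequality finishes the proof. □

## 3. Optimality result

We now allow every selection rule. A *rule* may be randomized, may use all $n$ observations, and may run the procedures on any samples of size at most $n$. This includes cross validation with any number of splittings.

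For $a,b>0$ and $0<s\le1$, put
$$\begin{aligned}
H&=(1-b)^2+(1-as)^2+a^2(1-s^2),\\
D&=2(b-a)(1-s),\\
F&=2\psi(as)+2\psi(b).
\end{aligned}$$

**Definition 1.** A pair $\kappa,\alpha\ge0$ is *feasible* if $D\le\kappa H+\alpha F$ for all $(a,b,s)$. Set
$$\Gamma(M)=1+\inf\{\kappa+\alpha(M-1):(\kappa,\alpha)\text{ is feasible}\}.$$

Direct calculation gives
$$F-D=2\psi(a)+2\psi(bs)\ge0.\tag{3}$$
Thus $(0,1)$ is feasible and $\Gamma(M)\le M$. As an infimum of nondecreasing affine functions, $\Gamma$ is nondecreasing and concave.

**Theorem 2.** *(a) Let $\gamma>\Gamma(M)$. There are a constant $c=c(M,\gamma)>0$ and a rule, using only the estimates and the evaluation data, with the following property. Whenever one of the estimates, say $p_1$, leads by $\gamma$, the rule selects it with probability at least $1-\sum_{i>1}e^{-cNv_i^2}$.*

*(b) Let $1<\gamma<\Gamma(M)$, and let $n_1,n_2\to\infty$ in any manner. For every sequence of rules there are a fixed bounded density $p_0$ on $[0,1]$ and two procedures such that, along a sequence of sample sizes:*

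- *both estimates satisfy $d_K(p_0,p_i)\le Mv_i^2$, and $p_0/p_i$ is uniformly bounded on $\{p_0>0\}$;*
- *$v_i\to0$ and $n_2v_i^2\to\infty$ for both estimates;*
- *the same procedure always leads by $\gamma$;*
- *the rule selects the other procedure with unconditional probability at least $1/2-o(1)$.*

**Remark 2.** In (b) the density ratios are bounded, so this obstruction is different from the heavy tail in Theorem 1. It comes from variation of $p_0$ on a scale that the sample cannot resolve, a device taken from Bousquet et al. (2019) and Modak et al. (2025).

*Proof of (a).* We use the following theorem of Le Cam and Birgé (Birgé, 1984; see Ghosal, Ghosh and van der Vaart, 2000, Section 7). If two convex sets of densities are at squared Hellinger distance at least $\rho$, there is a test between them, based on $N$ observations, whose two error probabilities are uniformly at most $e^{-N\rho/2}$.

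Let $\mathcal P_{12}$ be the set of densities $f$ satisfying
$$d_K(f,p_1)\le Md_H^2(f,p_1),\qquad d_H^2(f,p_2)\ge\gamma d_H^2(f,p_1),$$
and define $\mathcal P_{21}$ symmetrically. We prove that their convex hulls are at Hellinger distance at least $c'd_H(p_1,p_2)$, with $c'=c'(M,\gamma)>0$. This suffices. Test every pair of estimates, and select an estimate that wins all its tests, if there is one. When $p_1$ leads, $d_H(p_1,p_i)\ge(1-\gamma^{-1/2})v_i$, and a union bound gives the result.

Choose a feasible pair with $\kappa+\alpha(M-1)<\gamma-1$. Let $\sum\lambda_lf_l$ be a finite mixture from $\mathcal P_{12}$. Define the functions
$$\sigma=\sqrt{p_1},\qquad u=\Big(\sum\lambda_lf_l\Big)^{1/2},\qquad w=\sum\lambda_l\sqrt{f_l}\le u,$$
$$h=u^2+\sigma^2-2\sigma w=\sum\lambda_l(\sqrt{f_l}-\sigma)^2,\qquad e=2u^2\psi(\sigma w/u^2),$$
with $e=0$ where $u=0$. For a finite mixture from $\mathcal P_{21}$, define $u',w',h',e'$ in the same way, using $\sigma'=\sqrt{p_2}$. Put
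$$\Delta=2(\sigma'-\sigma)(w'-w),\qquad \mathsf H=\int(h+h').$$

Jensen's inequality, with weights $\lambda_lf_l/u^2$, gives $e\le2\sum\lambda_lf_l\psi(\sigma/\sqrt{f_l})$. By (1) and the definitions of the two sets,
$$\int(e+e')\le(M-1)\mathsf H,\qquad\int\Delta\ge(\gamma-1)\mathsf H.\tag{4}$$
Finiteness of $d_K$ ensures that, almost everywhere, $\sigma>0$ where $u>0$ and $\sigma'>0$ where $u'>0$.

First consider a point with $u=u'>0$. We claim that
$$\Delta\le\kappa(h+h')+\alpha(e+e').\tag{5}$$
By homogeneity and symmetry, assume $u=u'=1$ and $w\le w'$. At
$$(a,b,s)=(\sigma w',\ \sigma'w',\ w/w')$$
we have $D=\Delta$ and $F=e+e'$. Also
$$H=2+w'^2(\sigma^2+\sigma'^2)-2\sigma w-2\sigma'w'\le h+h'.$$
So (5) follows from feasibility.

At a general point, put $d=|u-u'|$ and assume by symmetry that $u\ge u'$. Since $h\ge(u-\sigma)^2$, and likewise for $h'$,
$$|\sigma-\sigma'|\le\sqrt h+\sqrt{h'}+d.\tag{6}$$
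If $u'=0$, then $\Delta\le2|\sigma-\sigma'|d$. Otherwise, multiply $u$ and $w$ by $\theta=u'/u$, after which (5) applies. This changes $\Delta$ by at most $2|\sigma-\sigma'|d$, and it changes $\sqrt h$ by at most $d$.

To control $e$, let $x=\sigma w/u^2$ and use
$$\psi(x/\theta)=\psi(x)+\psi(1/\theta)+(x-1)(1/\theta-1).$$
Since $2\psi(1/\theta)\le(1/\theta-1)^2$ and $u^2(x-1)^2\le h$, the quantity $e$ increases by at most $d^2+2d\sqrt h$. Together with (6), these bounds show that almost everywhere
$$\Delta\le\kappa(h+h')+\alpha(e+e')+C\big(d\sqrt{h+h'}+d^2\big),$$
where $C$ depends only on $\kappa$ and $\alpha$.

The $L_2$ norm $\|d\|$ is the Hellinger distance between the two mixtures. Integrating, and using (4) and the Cauchy–Schwarz inequality,
$$\{\gamma-1-\kappa-\alpha(M-1)\}\mathsf H\le C\big(\|d\|\sqrt{\mathsf H}+\|d\|^2\big).$$
Hence $\sqrt{\mathsf H}\le C'\|d\|$. By (6), $d_H(p_1,p_2)\le(\sqrt2C'+1)\|d\|$, as required. □

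*Proof of (b).* We first find finitely many points $(a_l,b_l,s_l)$ and weights $\omega_l>0$ whose weighted sums $\bar H,\bar D,\bar F$ satisfy
$$\bar D>(\gamma-1)\bar H,\qquad \bar F<(M-1)\bar H.\tag{7}$$
Suppose there are none. Then the convex hull of the points $(F/H,D/H)$ with $H>0$ misses the open quadrant $(-\infty,M-1)\times(\gamma-1,\infty)$. By separation, there are $\alpha,\beta\ge0$, not both zero, such that
$$\beta D-\alpha F\le\{\beta(\gamma-1)-\alpha(M-1)\}H$$
for all $(a,b,s)$. Taking $b=1$, $a=1/s$ and $s\uparrow1$ gives $F=0$ and $D/H\to0$. The expression in braces is therefore nonnegative, which forces $\beta>0$. Normalizing to $\beta=1$ produces a feasible pair with $1+\kappa+\alpha(M-1)=\gamma$. This contradicts $\gamma<\Gamma(M)$.

Next we construct a block. Take adjacent intervals $I_l,I_l'$ of length $\omega_l$ for each $l$, and one further interval of large length $B$. Set
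$$(q_1,q_2)=(a_l^2,b_l^2)\ \text{ on }I_l,\qquad(q_1,q_2)=(b_l^2,a_l^2)\ \text{ on }I_l'.$$
On the last interval, give $q_1$ and $q_2$ the common constant value $1+O(1/B)$ that makes their averages over the block equal to one.

A function $p$ of *type 1* is defined as follows. Divide each $I_l$ into $R$ equal cells, and regard each cell as a circle. In each cell, set $p=s_l^{-2}$ on an arc of relative length $s_l^2$, and set $p=0$ on the rest. Outside the intervals $I_l$, set $p=1$. *Type 2* is defined in the same way using the $I_l'$. For type 1, whatever the value of $R$ and the positions of the arcs,
$$\begin{aligned}
\int(\sqrt p-\sqrt{q_1})^2&=\bar H+O(1/B),\\
\int(\sqrt p-\sqrt{q_2})^2&=\bar H+\bar D+O(1/B),\\
\int\{p\log(p/q_i)-p+q_i\}&=\bar H+\bar F+O(1/B),\qquad i=1,2.
\end{aligned}$$
For type 2, the roles of $q_1$ and $q_2$ are exchanged. By (7), we can fix $B$ so that the inequality for the lead and both Kullback–Leibler inequalities are strict.

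Finally we place such blocks in $[0,1]$. Let $\epsilon_1=1/2$ and $n^{(0)}=0$. Choose $n^{(k)}$ so large that its split has $n_1>n^{(k-1)}$ and $n_2\epsilon_k\ge k$. Then set $\epsilon_{k+1}=\epsilon_k/(2kn^{(k)})$. Take disjoint intervals $J_k\subset[0,1]$ of lengths $\epsilon_k$, and let $p_0=1$ outside their union.

Suppose $p_0$ has been defined on $J_1,\dots,J_{k-1}$. At every sample size in $(n^{(k-1)},n^{(k)}]$, let procedure $i$ return the density that equals $p_0$ on those intervals, equals $q_i$ on $J_k$, and equals 1 elsewhere. Here the block is fitted to $J_k$ by rescaling the horizontal axis. Everything the rule can obtain from the procedures at sample size $n^{(k)}$ is now fixed.

Temporarily set $p_0=1$ on all later intervals. On $J_k$, take $R=k(n^{(k)})^2$ and place the arcs independently and uniformly. For either type, the expected value of $p_0$ is 1 at each point of $J_k$. Hence, whenever no two observations share a cell, the mixture density of the sample equals the product density obtained with $p_0=1$ on $J_k$. Under that product law, a shared cell has probability at most $1/(2k)$.

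The two mixtures are thus within $1/k$ in total variation. For some type and some positions of the arcs, the rule must therefore err with probability at least $1/2-1/(2k)$. Use this choice to define $p_0$ on $J_k$, and continue.

The resulting $p_0$ is bounded, and so are the ratios $p_0/p_i$. Later stages change the law of $n^{(k)}$ observations by at most $n^{(k)}\sum_{l>k}\epsilon_l\le1/k$ in total variation. They change the losses at stage $k$ by $O(\sum_{l>k}\epsilon_l)=o(\epsilon_k)$. Since $v_i^2\asymp\epsilon_k$, the strict inequalities persist for large $k$. Pass to a subsequence on which the type is constant. □

It remains to evaluate the threshold.

**Theorem 3.** *(a) $\Gamma(M)=M$ for $1<M\le M_0$, and $\Gamma(M)<M$ for $M>M_0$, where*
$$M_0=\frac{5+4\sqrt2}{7}.$$
*(b) With $\Gamma_\infty=2+\sqrt2$, as $M\to\infty$,*
$$\Gamma(M)=\Gamma_\infty\big\{1-(1+o(1))\,e^{-M/\Gamma_\infty}\big\}.$$

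*Proof.* (a) By (3), $D=F$ exactly on the curve $a=bs=1$. Denote the values of $D$ and $H$ on this curve by $D_0(s)$ and $H_0(s)$. Then
$$D_0=\frac{2(1-s)^2}{s},\qquad H_0=(1/s-1)^2+2(1-s),\qquad\frac{D_0}{H_0}=\frac{2s(1-s)}{1-s+2s^2}\quad(s<1).$$
The ratio has maximum $M_0-1$, attained at $s=\sqrt2-1$. Every feasible pair therefore satisfies $\kappa\ge(1-\alpha)(M_0-1)$. If $M\le M_0$, this gives $\kappa+\alpha(M-1)\ge M-1$ for $\alpha\le1$, and the same bound is trivial for $\alpha>1$. Thus $\Gamma(M)=M$.

Now let $M>M_0$, and fix $\theta\in(M_0-1,M-1)$. We claim that for some finite $C$,
$$D-\theta H\le C(F-D)\quad\text{for all }(a,b,s).\tag{8}$$
Put $d=|a-1|+|bs-1|$. Since $1/s-1\le\sqrt{H_0}$, we have $D\le D_0+2d\sqrt{H_0}$. Also, $\sqrt H$ is the Euclidean norm of $(1-b,\ 1-as,\ a\sqrt{1-s^2})$, so
$$\sqrt H\ge\sqrt{H_0}-d/s\ge(1-d)\sqrt{H_0}-d.$$
Combine these bounds with $D_0\le(M_0-1)H_0$ and $\theta>M_0-1$. For a sufficiently small $d_0>0$, they give $D\le\theta H+C_1d^2$ whenever $d\le d_0$. In that region $d^2\le C_2(F-D)$, by (3).

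For $d>d_0$, (3) bounds $F-D$ away from zero, while
$$D-\theta H\le2b-\theta(1-b)^2\le2+1/\theta.$$
This proves (8). It follows that $(\kappa,\alpha)=(\epsilon\theta,1-\epsilon)$ is feasible for $\epsilon=1/(1+C)$. Hence $\Gamma(M)\le1+\epsilon\theta+(1-\epsilon)(M-1)<M$.

(b) Fix $\epsilon\in(0,1)$ and put $\alpha=e^{-M/\Gamma_\infty}$. Any point with $H>0$ and $H+F\le MH$ shows that $\Gamma(M)\ge(H+D)/H$. Take $b=\sqrt2$ and $a=bs=(1+\epsilon)\alpha$. Then
$$H=4/\Gamma_\infty+O(a^2),\qquad H+D=(2-a)^2,\qquad H+F=a^2-4\log a.$$
The constraint holds for large $M$, and we obtain
$$\Gamma(M)\ge\Gamma_\infty\{1-(1+\epsilon)\alpha+O(\alpha^2)\}.$$

For the upper bound, put $\beta=\alpha M+\Gamma_\infty(1-\epsilon)\alpha$ and $\kappa=\Gamma_\infty-1-\beta+\alpha$. Then
$$1+\kappa+\alpha(M-1)=\Gamma_\infty\{1-(1-\epsilon)\alpha\},$$
so it suffices to prove that $(\kappa,\alpha)$ is feasible for large $M$. We have $\kappa>0$ eventually, and the remaining condition is
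$$Q+\alpha(H+F)-\beta H\ge0,\tag{9}$$
where
$$Q=(\Gamma_\infty-1)H-D=(\Gamma_\infty-1)\{(b-\sqrt2)^2+a^2\}+2a+2bs-2\Gamma_\infty as.$$
Both $Q$ and $H$ are affine in $s$. At $s=1$ we have $Q=(\Gamma_\infty-1)H$. At $s=0$, $Q$ grows quadratically and vanishes only at $(a,b)=(0,\sqrt2)$. Therefore $Q/H$ is bounded away from zero outside any neighbourhood of $(0,\sqrt2,0)$. Since $\beta\to0$, (9) holds there for large $M$.

Given a small $\zeta>0$, choose the neighbourhood so that inside it
$$\begin{aligned}
Q&\ge(b-\sqrt2)^2+(2-\zeta)a+2bs,\\
H&\le4/\Gamma_\infty+C(|b-\sqrt2|+a),\\
H+F&\ge-\zeta-2\log(a\cdot bs).
\end{aligned}$$
Once $C\beta\le\zeta$, the left side of (9) is at least
$$-\frac{C^2\beta^2}{4}-\frac{4\beta}{\Gamma_\infty}-\alpha\zeta+2\min_{x>0}\{2(1-\zeta)x-2\alpha\log x\}
=\alpha\{4\epsilon-\zeta+4\log(1-\zeta)+o(1)\}.$$
This is positive when $\zeta$ is small enough and $M$ is large. Let $\epsilon\to0$. □

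**Remark 3.** By Proposition 1, clipped likelihood attains the optimal threshold when $M\le M_0$. The value $M=2$ is also of interest, because $d_K/d_H^2\to2$ when the density ratio tends uniformly to one. The point $(a,b,s)=(0.75,2,0.29)$ has $H=2.1275$, $H+D=3.9025$ and $H+F<4.23$. Hence $1.83<\Gamma(2)<2$, and no rule improves Lian's constant by as much as nine percent in this case.

## 4. Conclusions

Under $d_K\le Md_H^2$, held-out likelihood has a worst-case error that decreases only like $(M-1)/\gamma$ as the lead $\gamma$ grows. Clipping removes this error for every $\gamma>M$. The best threshold over all rules is $\Gamma(M)$, which equals $M$ up to $(5+4\sqrt2)/7$ and is strictly smaller afterwards. Since $\Gamma(M)>1$ for every $M>1$, Yang's conclusion that any fixed lead suffices does not carry over to this setting, whatever the splitting ratio.

We have not treated the boundary case $\gamma=\Gamma(M)$, and for $M>M_0$ the optimal test is obtained from a minimax theorem rather than in closed form. Corollary 1 holds the estimates fixed across blocks. The exact worst-case errors of voting and of the product rule when the procedures are refitted on each splitting remain to be found.

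## References

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* 151, 353–401.

Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3, 259–282.

Bousquet, O., Kane, D., Moran, S. (2019). The optimal approximation factor in density estimation. *Conference on Learning Theory*, 318–341.

Ghosal, S., Ghosh, J. K., van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Hall, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.* 15, 1491–1519.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

Lian, H. (2007). Cross validation for comparing multiple density estimation procedures. arXiv:0708.0061.

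Łuczak, T., Mieczkowska, K., Šileikis, M. (2017). On maximal tail probability of sums of nonnegative, independent and identically distributed random variables. *Statist. Probab. Lett.* 129, 12–16.

Modak, E., Balakrishnan, S., Suresh, A. T. (2025). On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750.

Samuels, S. M. (1966). On a Chebyshev-type inequality for sums of independent random variables. *Ann. Math. Statist.* 37, 248–259.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88, 486–494.

Suresh, A. T. (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*, 2962–2970.

Vlassis, N., Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint (cited from memory).

Wong, W. H., Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

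Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.* 35, 2450–2473.
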